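\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\bs{\boldsymbol}
\def\mr{\mathrm}
\def\E{\mathbb E}
\def\TT{\mathbb T}
\def\miss{\mathrm{miss}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Direction of Arrival Estimation of Random Sources Using Co-arrays with Holes: An Entropy Viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many uncorrelated Gaussian sources a sparse linear array can localize from finitely many snapshots when its difference co-array has holes. The sines of the directions are independent and uniform, the powers follow a known law on a fixed positive interval, and the number of sources is known. Consider a large array with $n$ distinct positive lags, an aperture polynomial in $n$, and a consecutive segment containing a fixed fraction of the lags. We show that, with high probability, all of $(1-\epsilon)n$ sources can be localized to any accuracy $\alpha$ from $\alpha^{-2}\exp((\log n)^{O(1)})$ snapshots at fixed noise power, by an estimator that is not computationally efficient. In contrast, $(1+\epsilon)n$ sources with uniformly distributed powers cannot be localized to arbitrary accuracy even from the exact covariance. For the co-prime array with $2M+N-1$ sensors the threshold is therefore asymptotic to $\frac32MN$, while the consecutive lags stop near $MN$. For this array we also give a polynomial-time algorithm that uses only $O(MN)$ snapshots. At any fixed load below the threshold, it locates all but an arbitrarily small fraction of the sources to an arbitrarily small fraction of a resolution cell. Finally, the best threshold for $L$ sensors and polynomial aperture is asymptotic to $L^2/2$, which no hole-free array attains. The results are asymptotic and their constants are large.
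\end{abstract}

\section{Introduction}
Sparse linear arrays are used in direction of arrival (DOA) estimation because they can localize more sources than they have sensors. When the sources are uncorrelated, the covariance of two sensors depends only on the difference of their positions, which is called a lag. The set of lags is the difference co-array, and $L$ sensors can produce on the order of $L^2$ lags. Minimum redundancy arrays \cite{Moffet} and nested arrays \cite{nested} are designed to make these lags consecutive. Co-prime arrays \cite{coprime,comusic} have far fewer closely spaced sensors, but their co-array has holes. With $2M+N-1$ sensors there are about $\frac32MN$ distinct positive lags, and only about $MN$ of them are consecutive. In this paper we determine how many additional sources the remaining lags are worth.

Earlier work follows two lines. The first uses only the consecutive segment. It includes MUSIC with spatial smoothing \cite{comusic} and the super resolution approach of Tan, Eldar and Nehorai \cite{TEN}, which is our starting point. Using the theory of \cite{SuperRes}, they proved that up to $MN/2$ separated sources can be recovered, gave an error bound for finitely many snapshots, and regarded the length of the consecutive segment as the limit for covariance based methods. Further finite-sample analysis of co-array methods appears in \cite{Sarangi}. The second line fills the holes by matrix completion \cite{Abramovich,LVP,Zhou}. In simulations it can find more sources, but its guarantees \cite{QP} again rest on the consecutive segment. As for fundamental limits, the Fisher information matrix is singular once the sources outnumber the distinct positive lags \cite{LV}. Below that number, results on secant varieties of curves \cite{CC} show that exact data determine almost every scene, but they do not say how accurate the data must be. Stable recovery at the parameter count is known for random measurement matrices \cite{WV}, and recovery with logarithmic oversampling is known for randomly chosen frequencies \cite{Tang}. Neither applies to the fixed, structured lags of an array. To our knowledge, no finite-sample guarantee for co-prime arrays has gone beyond the consecutive segment for sources spread over the whole field of view.

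We show that for random sources the holes cost asymptotically no degrees of freedom. Let a large array have $n$ distinct positive lags and polynomial aperture, and let its consecutive segment contain any fixed fraction of the lags. Then all of $(1-\epsilon)n$ independent, uniformly located sources can be recovered from quasi-polynomially many snapshots, given unlimited computation. For uniformly distributed powers this is impossible with $(1+\epsilon)n$ sources. For large co-prime arrays and any fixed load below $\frac32MN$, all but a small fraction of the sources can be super resolved in polynomial time from $O(MN)$ snapshots. Throughout, the estimator knows the number of sources and the law of their powers, but not the noise power. Some assumption on the directions is necessary, since a co-prime array cannot localize $MN+M$ equally spaced sources of equal power.

The main difficulty is to rule out a second, distant scene with almost the same covariance. We first show that the data confine most sources to a short list of candidates. We then show that this list barely changes when a small random group of sources is removed. A second scene would therefore have to imitate that group with few new sources, and the consecutive lags forbid this. Several ingredients are borrowed. Following a conditional entropy as the load varies is the method of \cite{Kudekar} in coding theory, and our use of sparse errors to sharpen a threshold is inspired by \cite{TZ}. The stability of a posterior when a few variables are revealed is the idea of the pinning lemma \cite{Montanari}, and the concavity of the entropy of sums goes back to \cite{KV}. Our fast algorithm combines the index map of the prime factor Fourier transform \cite{Good} with the principle that estimation on amenable graphs can be done locally \cite{EM}.

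Array design is a second application. The consecutive segment of any array with $L$ sensors has at most $(0.411+o(1))L^2$ lags \cite{Leech}. We give explicit arrays that localize $(\frac12-\epsilon)L^2$ random sources, and the constant $\frac12$ is optimal for polynomial aperture. Thus minimum redundancy arrays do not maximize the number of random sources that can be localized.

The rest of the paper has five sections. Section \ref{sec:model} gives the signal model and the lags of co-prime arrays. Section \ref{sec:main} proves the threshold for general arrays. Section \ref{sec:fast} presents the fast algorithm for co-prime arrays, and Section \ref{sec:design} treats array design. Section \ref{sec:end} concludes. Four technical lemmas are proved in the Appendix.

We write $\TT=\mathbb R/\mathbb Z$ and $e(x)=\exp(\mr j2\pi x)$, and $|\tau-\tau'|$ is the distance on $\TT$. Matrices and data vectors are bold, and $\bs A^*$ is the conjugate transpose of $\bs A$. The symbols $H$, $h$ and $I$ denote entropy, differential entropy and mutual information, and logarithms are natural. We write $x_+=\max(x,0)$ and $[k]=\{1,\dots,k\}$, and $1_A$ is the indicator of a set $A$.

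\section{Direction of Arrival Estimation and Co-arrays with Holes}\label{sec:model}
Let $L$ sensors lie at distinct integer positions $d_1,\dots,d_L$, in units of half a wavelength. A source at angle $\theta$ has direction $\tau=\frac12\sin\theta\in\TT$ and steering vector $\bs a(\tau)=(e(d_l\tau))_{l\le L}$. The snapshots are
\begin{equation*}
\bs x(t)=\sum_{k=1}^K\bs a(\tau_k)s_k(t)+\bs\varepsilon(t),\qquad t=1,\dots,T,
\end{equation*}
where $s_k(t)\sim\mathcal{CN}(0,p_k)$ and $\bs\varepsilon(t)\sim\mathcal{CN}(0,\sigma^2\bs I)$ are independent given the sources.

We assume that the sources $X_k=(p_k,\tau_k)$ are i.i.d. The direction $\tau_k$ is uniform on $\TT$. The power $p_k$ is independent of $\tau_k$ and has an arbitrary law on a fixed interval $[1,P]$. Estimators may be randomized, and may use $K$ and this law. The distance between two sources is $\max(|p-p'|,|\tau-\tau'|)$.

Let $\Lambda$ be the set of positive lags $d_l-d_{l'}$, with size $n=|\Lambda|$ and aperture $D=\max\Lambda$. For a configuration $X$ of sources put
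\begin{equation*}
\bs\Phi(X)=\Big(\sum_kp_ke(\lambda\tau_k)\Big)_{\lambda\in\Lambda}\in\mathbb C^n.
\end{equation*}
For each nonzero lag $\lambda$ we fix one pair with $d_l-d_{l'}=\lambda$ and set $\hat r(\lambda)=\frac1T\sum_tx_l(t)x_{l'}^*(t)$. Given the sources, $\hat{\bs r}=(\hat r(\lambda))_{\lambda\in\Lambda}$ has mean $\bs\Phi(X)$, and each entry has variance $(\sum_kp_k+\sigma^2)^2/T$. Hence
\begin{equation}\label{eq:var}
\E\|\hat{\bs r}-\bs\Phi(X)\|_2^2\le n(PK+\sigma^2)^2/T.
\end{equation}
For $0<\beta<1$, we call a set $\Lambda$ of $n$ positive integers \emph{$\beta$-regular} if it contains every integer in $[1,\beta n]$ and $\max\Lambda\le n^{1/\beta}$. Nothing else is assumed about the positions of the holes.

For co-prime $M,N\ge2$, the co-prime array of \cite{comusic,TEN} has sensors at $Mi$ for $0\le i<N$ and at $Nl$ for $0\le l<2M$. Both subarrays contain $0$, so the lags are the numbers $\pm(Mi-Nl)$. Every integer has a unique representation $Ma+Nb$ with $0\le a<N$. Since $-Mi+Nl=M(N-i)+N(l-M)$, this integer is a lag exactly when
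\begin{equation}\label{eq:lags}
a=0,\ |b|<2M,\qquad\text{or}\qquad 0<a<N,\ -2M<b<M.
\end{equation}
Counting these pairs gives
\begin{equation*}
n=\tfrac12(3MN+M-N-1).
\end{equation*}
By \eqref{eq:lags}, every integer in $[-MN,MN]$ is a lag. Also $D<2MN$, so $\Lambda$ is $\frac12$-regular.

The number $MN+M$ is not a lag, and its higher multiples exceed $D$. Therefore $MN+M$ equally spaced sources of equal power have $\bs\Phi(X)=\bs0$, and so does every rotation of them. No guarantee that covers all scenes can reach $MN+M$ sources.

\section{Direction of Arrival Estimation with All Distinct Lags}\label{sec:main}
We first state the two halves of the threshold. We then study the conditioning of $\bs\Phi$ at a random scene, and use entropy to pass from local to global recovery. In this section $0<\epsilon\le\frac12$, the set $\Lambda$ is $\beta$-regular, and $n$ is sufficiently large in terms of $\epsilon,\beta,P$. The letter $C$ denotes constants that depend only on these parameters, and $\omega=\lceil\log n\rceil$.

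\subsection{The Degrees of Freedom}

\begin{theorem}\label{thm:all}
Consider an array whose positive lags form a $\beta$-regular set of sufficiently large size $n$, and $K\le(1-\epsilon)n$ random sources as in Section \ref{sec:model}. There is an estimator with the following property. If $0<\alpha<1$ and
$$T\ge(1+\sigma^2)^2\alpha^{-2}\exp\big((\log n)^{C_0}\big),$$
then with probability at least $1-1/n$ its $K$ outputs can be labeled so that every source is within $\alpha$ of its estimate. Here $C_0$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:converse}
Consider the same arrays with $K\ge(1+\epsilon)n$ random sources whose powers are uniform on $[1,2]$. Let any estimator output $K$ directions, given $\sigma^2$ and the exact covariance matrix. For every $A\ge1$, the expected fraction of the true directions that lie within $n^{-A}/K$ of an output is at most $C/A$.
\end{theorem}

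\noindent\textbf{Remark:}

\noindent Snapshots can be simulated from the covariance, so Theorem \ref{thm:converse} applies for every $T$. For co-prime arrays with $M,N\to\infty$, the two theorems place the threshold at $(\frac32+o(1))MN$. Our proof gives $C_0=241$, which we have not tried to reduce. The estimator in Theorem \ref{thm:all} samples from a posterior distribution, and we do not know how to compute it efficiently.

\subsection{Conditioning of Random Scenes}
The four lemmas of this subsection are proved in the Appendix. The first one is the reason why every lag counts, wherever it lies.

\begin{lemma}\label{lem:mahler}
Let $\tau_1,\tau_2,\dots$ be independent and uniform on $\TT$. Form a square matrix whose rows are indexed by $2n$ or $2n+1$ distinct integers $\lambda$. Its columns are $(e(\lambda\tau_k))_\lambda$ and $(\lambda e(\lambda\tau_k))_\lambda$ for $k\le n$, together with $(e(\lambda\tau_{n+1}))_\lambda$ in the odd case. Then its determinant satisfies $\E\log|\det|\ge0$.
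\end{lemma}

The second lemma is the only place where the consecutive segment is used.

\begin{lemma}\label{lem:isolate}
Let $\omega^2\le\ell\le\sqrt n$ be an integer and put $r(\ell)=8\ell/(\beta n)$. Let $t\in\TT$, let $S$ be a multiset of at most $\beta n/2$ points different from $t$, and put $W=\prod_{s\in S}|t-s|^{-1}$. There is a trigonometric polynomial $Q$ with frequencies in $[1,\beta n-1]$ such that $Q(t)=1$, $Q$ vanishes on $S$ with multiplicity, the coefficients of $Q$ have $\ell_1$ norm at most $W$, and
$$|Q(u)|+|Q'(u)|\le We^{-\ell}\qquad\text{whenever }|u-t|\ge r(\ell).$$
\end{lemma}

Put $\delta_0=\exp(-\omega^{18})$. We call a configuration of $k$ sources \emph{well conditioned} if its directions are at least $n^{-10}$ apart and the derivative $d\bs\Phi:\mathbb R^{2k}\to\mathbb R^{2n}$ has least singular value at least $\delta_0$ there. This property passes to subconfigurations.

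\begin{lemma}\label{lem:cond}
If $k\le(1-\epsilon)n$, then $k$ random sources are well conditioned with probability at least $1-n^{-7}$.
\end{lemma}

To count scenes, we cover $[1,P]\times\TT$ by a grid of square \emph{cells} of side $\bar\alpha$, where $1/\bar\alpha$ is an integer. For an integer vector $\nu$ indexed by cells, let $\bs\Psi(\nu)=\sum_c\nu_c\bs\Phi(\text{center of }c)$.

\begin{lemma}\label{lem:count}
Let $\bar\alpha\le\exp(-\omega^{19})$, let $\bs y\in\mathbb C^n$, and fix a constant $C_1$. Consider the sets $A$ of $s$ cells that are occupied by some well conditioned configuration of $s$ sources and satisfy $\|\bs\Psi(1_A)-\bs y\|_\infty\le n^{C_1}\bar\alpha$. There are at most $\exp(C\omega^{18}s)$ such sets.
\end{lemma}

\subsection{Noisy Model and Global Recovery}
We rely on two standard entropy inequalities, and on their conditional versions.

\begin{lemma}\label{lem:entropy}
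(i) Suppose that each value of a discrete random variable has a size $s\in\{0,1,\dots\}$, and that at most $B^s$ values have size $s$. Then its entropy is at most $\E[s]\log(Bn^{10})+2n^{-10}$.

(ii) Let $\tau$ be uniform on $\TT$, and let a random variable $J$ determine a set $\mathcal A\subset\TT$ of measure at most $q$. Then $t\,\mr{Pr}(\tau\in\mathcal A)\le I(\tau;J)+qe^t$ for every $t>0$.
\end{lemma}

\noindent\textbf{Proof:} For (i), apply Gibbs' inequality with the weights $(Bn^{10})^{-s}$, whose sum is at most $(1-n^{-10})^{-1}$. For (ii), let $f=t1_{\{\tau\in\mathcal A\}}$. The variational formula for relative entropy gives $\E f\le I(\tau;J)+\log\E_0e^f$, where $\tau$ and $J$ are independent under $\E_0$. Finally $\E_0e^f\le1+qe^t$. $\square$

We now fix the parameters
\begin{equation}\label{eq:par}
\Gamma=\omega^{20},\qquad\ell=\Gamma^{12},\qquad\eta=e^{-2\ell},\qquad\alpha_*=e^{-\ell/2}.
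\end{equation}
The next theorem is the core of the paper. It allows an interference term $\bs Z$, which is needed in Section \ref{sec:fast}.

\begin{theorem}\label{thm:core}
Let $\Lambda$ be any $\beta$-regular set of sufficiently large size $n$, and let $X$ consist of $K\le(1-\epsilon)n$ random sources. Let $\bs Z\in\mathbb C^n$ be independent of $X$ and take finitely many values. There is a randomized decoder, depending only on $\Lambda$ and the laws of $X$ and $\bs Z$, with the following property. Suppose that its input $\hat{\bs y}$ satisfies
$$\mr{Pr}\big(\|\hat{\bs y}-\bs\Phi(X)-\bs Z\|_2>\eta^2\big)\le\delta_1.$$
Then its $K$ outputs can be labeled so that the expected number of sources farther than $\alpha_*$ from their estimates is at most $2H(\bs Z)+n\delta_1+n^{-2}$.
\end{theorem}

To prove it, take an infinite sequence of random sources and $\bs\xi\sim\mathcal{CN}(0,\bs I)$, all independent of each other and of $\bs Z$. At \emph{level} $k$ the scene is $X=(X_1,\dots,X_k)$ and the observation is
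$$\bs Y_k=\bs\Phi(X_1,\dots,X_k)+\bs Z+\eta\bs\xi.$$
Let $(X',\bs Z',\bs\xi')$ be a conditionally independent copy of $(X,\bs Z,\bs\xi)$ given $\bs Y_k$. It has the same law as the original and produces the same observation. Let $\miss(k,\alpha)$ be the expected number of sources of $X$ that have no source of $X'$ within distance $\alpha$. We show that this number contracts when we give up a little load and a little accuracy.

\begin{lemma}\label{lem:contract}
Let $n/2\le k_0\le(1-\epsilon/2)n$ and $e^{-\ell}\le\alpha\le\alpha_*$, and put $\alpha'=\alpha\exp(\omega^2\Gamma^{11})$. There is a level $k$ with $k_0-2\lceil n/\omega^2\rceil\le k\le k_0$ such that
$$\miss(k,\alpha')\le\tfrac12\big(\miss(k_0,\alpha)+H(\bs Z)+n^{-5}\big).$$
\end{lemma}

\noindent\textbf{Proof:} Put
$$\mathcal E=\Gamma\big(\miss(k_0,\alpha)+n^{-5}\big)+H(\bs Z).$$
It suffices to show that $\miss(k,\alpha')\le C\Gamma^{-2}\mathcal E$. We write $\mr{negl}$ for terms bounded by $n^{-6}$ times a fixed power of $\omega$. Such terms are smaller than $\Gamma^{-10}\mathcal E$.

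Choose a cell side $\bar\alpha\in[n^{10}\alpha,2n^{10}\alpha]$. By averaging over shifts, we can place the grid so that a source lies within $\alpha$ of a cell boundary with probability at most $4n^{-10}$. At any level, let $\nu_c$ and $\nu'_c$ count the sources of $X$ and $X'$ in cell $c$. Call a source of $X$ \emph{lost} if its cell contains no source of $X'$.

Let $\mathcal G$ be the event that $X$ and $X'$ are well conditioned and $\|\bs\xi\|_\infty,\|\bs\xi'\|_\infty\le e^\ell$. By Lemma \ref{lem:cond}, applied with $\epsilon/2$, it fails with probability $O(n^{-7})$. On $\mathcal G$ the counts are $0$ or $1$, and for a fixed constant $C_1$,
\begin{equation}\label{eq:relation}
\|\bs\Psi(\nu-\nu')+\bs Z-\bs Z'\|_\infty\le n^{C_1}\bar\alpha.
\end{equation}

\smallskip
\noindent\emph{Step 1: Few misses imply small entropy.} We work at level $k_0$. A lost source either is missed at distance $\alpha$ or lies within $\alpha$ of a cell boundary. Since $\nu$ and $\nu'$ have the same sum,
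$$\E\|\nu-\nu'\|_1\le2\,\miss(k_0,\alpha)+\mr{negl}.$$
By conditional independence, $H(\nu\mid\bs Y_{k_0})=H(\nu\mid\bs Y_{k_0},X',\bs Z')$. Reveal in addition $\bs Z$ and the indicator of $\mathcal G$, at a cost of $H(\bs Z)+\mr{negl}$. Off $\mathcal G$, the vector $\nu$ has at most $e^{Cn\ell}$ values, which contributes $\mr{negl}$.

On $\mathcal G$ we have $\nu=\nu'-1_{A'}+1_A$, where $|A|=|A'|=s=\frac12\|\nu-\nu'\|_1$. Given $s$, there are at most $n^s$ choices of $A'$. By \eqref{eq:relation} and Lemma \ref{lem:count}, each of them leaves at most $\exp(C\omega^{18}s)$ choices of $A$. Lemma \ref{lem:entropy}(i) gives
\begin{equation}\label{eq:small}
H(\nu\mid\bs Y_{k_0})\le C\omega^{18}\miss(k_0,\alpha)+H(\bs Z)+\mr{negl}\le\mathcal E.
\end{equation}

\smallskip
\noindent\emph{Step 2: A level at which the posterior is stable.} Let $\phi(x)=x\log x$ and $d(x\|y)=x\log(x/y)-x+y$. The inequality $\log z\le z-1$, with $z=\sqrt{y/x}$, gives $d(x\|y)\ge(\sqrt x-\sqrt y)^2$. At level $k\le k_0$ put $\mu_c=\E[\nu_c\mid\bs Y_k]$ and
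$$g_k=\sum_c\E[\phi(\nu_c)-\phi(\mu_c)]=\sum_c\E\,d(\nu_c\|\mu_c)\ge0.$$
Two sources rarely share a cell, so $0\le\sum_c\E\phi(\nu_c)\le\sum_c\E[\nu_c(\nu_c-1)]\le n^2\bar\alpha$.

Let $c_i$ be the cell of $X_i$. By symmetry $\mr{Pr}(c_k=c\mid\bs Y_k)=\mu_c/k$, and hence $H(c_k\mid\bs Y_k)\ge\log k+(g_k-n^2\bar\alpha)/k$. The counts determine $(c_1,\dots,c_{k_0})$ up to order. The chain rule therefore gives, with $\nu$ at level $k_0$,
$$H(\nu\mid\bs Y_{k_0})+\log k_0!\ge\sum_{k\le k_0}H(c_k\mid\bs Y_{k_0},X_{k+1},\dots,X_{k_0})=\sum_{k\le k_0}H(c_k\mid\bs Y_k).$$
Together with \eqref{eq:small}, this yields
\begin{equation}\label{eq:area}
\sum_{k\le k_0}g_k\le2n\mathcal E.
\end{equation}

Now compare two levels $k^\circ<k\le k_0$. Let $B=\{k^\circ+1,\dots,k\}$, let $\nu^B$ count the sources $X_B=(X_i)_{i\in B}$, and mark quantities at level $k^\circ$ by a circle. Then
$$\tilde\mu_c:=\E[\nu_c\mid\bs Y_k,X_B]=\mu^\circ_c+\nu^B_c.$$
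Since $\log(1+z)\le\sqrt z$, we have $\phi(x+y)\le\phi(x)+\phi(y)+2\sqrt{xy}$. By independence,
$$\sum_c\E\sqrt{\mu^\circ_c\nu^B_c}\le\sum_c\E[\nu^B_c]\sqrt{\E\mu^\circ_c}\le n\sqrt{n\bar\alpha}.$$
Using $\E[\tilde\mu_c\mid\bs Y_k]=\mu_c$, we obtain
\begin{equation}\label{eq:pin}
0\le\Delta:=\sum_c\E\,d(\tilde\mu_c\|\mu_c)=\sum_c\E[\phi(\tilde\mu_c)-\phi(\mu_c)]\le g_k-g_{k^\circ}+\mr{negl}.
\end{equation}

Put $w=\lceil n/\omega^2\rceil$, $\gamma=\Gamma^{-4}$ and $b=\lceil\gamma n\rceil$. By \eqref{eq:pin}, $g_k$ is nondecreasing up to $\mr{negl}$. Thus \eqref{eq:area} gives $g_k\le3\omega^2\mathcal E$ for all $k\le k_0-w$. The interval $[k_0-2w,k_0-w]$ contains at least $1/(4\gamma\omega^2)$ consecutive blocks of length $b$. Across one of them, $g$ increases by at most $12\gamma\omega^4\mathcal E$. From now on $k^\circ$ and $k=k^\circ+b$ are the ends of this block, so that
\begin{equation}\label{eq:flat}
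g_k\le\Gamma\mathcal E,\qquad\Delta\le\gamma\Gamma\mathcal E.
\end{equation}
The rest of the proof takes place at level $k$.

We have $(\mu_c-\nu_c)_+\le d(\nu_c\|\mu_c)+(\mu_c-1)_+$, because $d(0\|\mu_c)=\mu_c$. Also $\E(\mu_c-1)_+\le\E(\nu_c-1)_+$ by convexity. It follows that
\begin{equation}\label{eq:l1}
\E\|\nu-\nu'\|_1\le2\E\|\nu-\mu\|_1=4\sum_c\E(\mu_c-\nu_c)_+\le5\Gamma\mathcal E.
\end{equation}

\smallskip
\noindent\emph{Step 3: A list that does not depend on $X_B$.} Let $\mathcal F=(X_1,\dots,X_{k^\circ},\bs Z,\bs\xi)$, which is independent of $X_B$. It determines the list
$$\mathcal L=\{c:\mu^\circ_c\ge\tfrac14e^{-1/\gamma}\},\qquad|\mathcal L|\le4ne^{1/\gamma}.$$
The expected number of sources of $X_B$ in $\mathcal L$ is at most $4n^2e^{1/\gamma}\bar\alpha\le n^{-10}$.

Call a source of $X'$ \emph{new} if its cell $c$ is outside $\mathcal L$ and $\nu^B_c=0$. Such a cell has $\tilde\mu_c<\frac14e^{-1/\gamma}$. If $\mu_c\ge e^{-1/\gamma}$, then $\tilde\mu_c\le\mu_c/4$, and so $\mu_c\le4d(\tilde\mu_c\|\mu_c)$. Otherwise $\mu_c\le\gamma(-\phi(\mu_c))_+$. Since $\phi_+$ is convex, $\E\phi(\mu_c)_+\le\E\phi(\nu_c)$, and therefore $\sum_c\E(-\phi(\mu_c))_+\le g_k$. Given $(X,\bs Z,\bs\xi)$, the mean of $\nu'_c$ is $\mu_c$. Hence
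\begin{equation}\label{eq:new}
\E\#\{\text{new sources}\}\le4\Delta+\gamma g_k\le5\gamma\Gamma\mathcal E.
\end{equation}

Let $r=r(\ell)$. Let $\mathcal G'$ be the event that $\mathcal G$ holds, that no source of $X_B$ lies in $\mathcal L$, and that every arc of length $4r$ contains at most $C\Gamma^8$ directions of $X_B$. Since $br$ is of order $\Gamma^8$, the Chernoff bound shows that $\mathcal G'$ fails with probability $O(n^{-7})$. Define
$$V=\nu^B-\nu'1_{\mathcal L^c},\qquad U=(\nu'-\nu^\circ)1_{\mathcal L},\qquad\bs y=\bs\Psi(\nu'1_{\mathcal L}-\nu^\circ)+\bs Z'-\bs Z.$$
On $\mathcal G'$, the vector $V$ equals $1$ on the cells of the lost sources of $X_B$, equals $-1$ on the cells of the new sources, and vanishes elsewhere. By symmetry among the indices, the expected number of lost sources in $X_B$ is at most $(b/k)\E\|\nu-\nu'\|_1$. Thus \eqref{eq:l1} and \eqref{eq:new} give
\begin{equation}\label{eq:V}
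\E[\|V\|_11_{\mathcal G'}]\le C\gamma\Gamma\mathcal E.
\end{equation}

The vector $\bs y$ is determined by $\mathcal F$ and $J=(U,\bs Z')$. We have $\E\|U\|_1\le6\Gamma\mathcal E$ by \eqref{eq:l1}, and at most $(2|\mathcal L|)^s$ integer vectors on $\mathcal L$ have $\ell_1$ norm $s$. Lemma \ref{lem:entropy}(i) gives
\begin{equation}\label{eq:J}
H(J\mid\mathcal F)\le C\Gamma\mathcal E/\gamma+H(\bs Z)\le C\Gamma^5\mathcal E.
\end{equation}

Call a vector $1_A-1_{A'}$ \emph{admissible} if $|A|,|A'|\le n$, the centers within each of $A$ and $A'$ have directions at least $n^{-11}$ apart, and $\|\bs\Psi(1_A-1_{A'})-\bs y\|_\infty\le n^{C_1}\bar\alpha$. Let $\tilde V$ be an admissible vector of least $\ell_1$ norm, chosen by a fixed rule, or zero if there is none. It is determined by $(\mathcal F,J)$. On $\mathcal G'$ the vector $V$ is admissible by \eqref{eq:relation}, so that
\begin{equation}\label{eq:two}
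\|\tilde V\|_1\le\|V\|_1,\qquad\|\bs\Psi(V-\tilde V)\|_\infty\le2n^{C_1}\bar\alpha.
\end{equation}

\smallskip
\noindent\emph{Step 4: Isolating a source of $X_B$.} We refer to the centers of the cells in the supports of $V$ and $\tilde V$ as their \emph{spikes}. Put $\rho=\exp(-\Gamma^{11})$. Call $i\in B$ \emph{predicted} if $\tau_i$ is within $\rho$ of the direction of a spike of $\tilde V$. Call it \emph{crowded} if more than $\Gamma^{11}$ spikes of $V$ and $\tilde V$ have directions within $2r$ of $\tau_i$.

The $\tau_i$ with $i\in B$ are independent given $\mathcal F$, so $\sum_{i\in B}I(\tau_i;J\mid\mathcal F)\le H(J\mid\mathcal F)$. Apply Lemma \ref{lem:entropy}(ii) with $q=4n\rho$ and $t=\Gamma^{11}/2$. By \eqref{eq:J}, the expected number of predicted indices is at most $C\Gamma^{-6}\mathcal E=C\gamma\Gamma^{-2}\mathcal E$. On $\mathcal G'$, the number of crowded indices is at most $2\|V\|_1\cdot C\Gamma^8/\Gamma^{11}$. By \eqref{eq:V}, its expectation on $\mathcal G'$ is also at most $C\gamma\Gamma^{-2}\mathcal E$.

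Suppose that $\mathcal G'$ holds and that $i\in B$ is neither predicted nor crowded. We claim that $X'$ has a source within $\alpha'$ of $X_i$. This is clear unless $X_i$ is lost. In that case, let $(p,t)$ be the center of its cell, and let $(p',t')$ be the negative spike of $V$ whose direction is nearest to $t$. If there is none, put $p'=0$ and $t'=t$.

Let $S$ consist of the directions, within $r$ of $t$, of all other spikes of $V$ and of all spikes of $\tilde V$. Then $|S|\le\Gamma^{11}$. Every point of $S$ is at least $\rho/2$ from $t$. By admissibility, all but two of them are at least $n^{-11}/2$ from $t$. Lemma \ref{lem:isolate} thus provides a polynomial $Q$ with $\log W\le C\omega\Gamma^{11}$. Pair $\bs\Psi(V-\tilde V)$ with the coefficients of $Q(u)$, and then with those of $e(u-t)Q(u)$. The spikes in $S$ contribute nothing, and each spike beyond distance $r$ contributes at most $(P+1)We^{-\ell}$. From \eqref{eq:two} we get
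$$|p-p'Q(t')|\le\zeta,\qquad|p-p'e(t'-t)Q(t')|\le\zeta,\qquad\text{where }\zeta=n^CW\bar\alpha\le\tfrac14.$$
Since $p\ge\frac12$, the first inequality gives $|p'Q(t')|\ge\frac14$. In particular the spike $(p',t')$ exists. Subtracting gives $|1-e(t'-t)|\le8\zeta$, so $|t-t'|\le2\zeta$. Then $|Q(t')-1|\le4\pi nW\zeta$, and therefore $|p-p'|\le n^CW^2\bar\alpha$. The source of $X'$ in the cell of $(p',t')$ is thus within $n^CW^2\bar\alpha\le\alpha'$ of $X_i$, as claimed.

By symmetry among the indices,
$$\frac bk\,\miss(k,\alpha')\le C\gamma\Gamma^{-2}\mathcal E+b\,\mr{Pr}(\mathcal G'\text{ fails}).$$
Since $b/k\ge\gamma$, the lemma follows. $\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:core}:} Start from $k_0=\lfloor(1-\epsilon/2)n\rfloor$ and $\alpha=e^{-\ell}$, and apply Lemma \ref{lem:contract} $10\omega$ times. The level drops by $O(n/\omega)$ in total, so it stays above $(1-\epsilon)n$. The distance stays below $\alpha_*$, because $10\omega^3\Gamma^{11}\le\ell/2$. Since initially $\miss\le n$, we reach a level $k\ge K$ with
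$$\miss(k,\alpha_*)\le H(\bs Z)+2n^{-5}.$$

The decoder draws $k-K$ artificial sources and a vector $\bs\xi$. It adds the image of these sources under $\bs\Phi$, and $\eta\bs\xi$, to $\hat{\bs y}$. It treats the result as $\bs Y_k$ and samples $X'$ from the posterior. A shift of norm at most $\eta^2$ changes the law of $\eta\bs\xi$ by at most $\eta$ in total variation. So the joint law of the $k$ sources and $X'$ is within $\delta_1+\eta$ of the law analyzed above.

For each artificial source, the decoder deletes one source of $X'$ within $\alpha_*$ of it, if there is one. It then deletes arbitrary sources until $K$ remain. Suppose that the $k$ directions are $n^{-10}$ apart, which fails with probability at most $n^{-8}$. Then no source of $X'$ is within $\alpha_*$ of two of the $k$ sources. The number of arbitrary deletions is at most the number of missed sources, so at most twice that number of true sources are left unmatched. Taking expectations completes the proof. $\square$

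\subsection{Proofs of the Threshold}

\noindent\textbf{Proof of Theorem \ref{thm:all}:} Take $C_0=241$. By \eqref{eq:var}, \eqref{eq:par} and Markov's inequality, $\|\hat{\bs r}-\bs\Phi(X)\|_2\le\alpha\eta^2$ with probability at least $1-n^{-3}$. Apply Theorem \ref{thm:core} to $\hat{\bs r}$ with $\bs Z=\bs0$. With probability at least $1-2n^{-2}$, every source is within $\alpha_*$ of its estimate. By Lemma \ref{lem:cond}, $X$ is well conditioned with probability at least $1-n^{-7}$.

Let $\hat X$ minimize $\|\bs\Phi(\cdot)-\hat{\bs r}\|_2$ over the box of configurations within $\alpha_*$ of the decoder's output. On the three events above, this box contains $X$ after relabeling, and $d\bs\Phi$ varies over it by at most $n^C\alpha_*\le\delta_0/2$. Therefore
$$\tfrac12\delta_0\|\hat X-X\|_2\le\|\bs\Phi(\hat X)-\bs\Phi(X)\|_2\le2\alpha\eta^2,$$
which gives $\|\hat X-X\|_2\le\alpha$. $\square$

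\medskip
\noindent\textbf{Proof of Theorem \ref{thm:converse}:} The covariance of $k$ sources is a function of
$$\bs S_k=\Big(\sum_{i\le k}p_i,\ \bs\Phi(X_1,\dots,X_k)\Big)\in\mathbb R^{2n+1}.$$
Fix $\tau_{n+1}$ and regard $\bs S_{n+1}$ as a function of $(X_1,\dots,X_n,p_{n+1})$, a vector of differential entropy zero. Its Jacobian determinant has modulus $\pi^np_1\cdots p_n$ times that of the determinant in Lemma \ref{lem:mahler}, with rows $\Lambda\cup\{0\}\cup(-\Lambda)$. The expected logarithm of this modulus is therefore nonnegative. By B\'ezout's theorem, used as in the proof of Lemma \ref{lem:count}, each value has at most $2^n(D+1)^{2n+1}$ preimages with nonzero Jacobian. The change of variables formula for entropy now gives
$$h(\bs S_{n+1})\ge h(\bs S_{n+1}\mid\tau_{n+1})\ge-Cn\omega.$$

Let $K_1=\lceil(1+\epsilon)n\rceil$. The coordinates of $\bs S_{K_1}$ are bounded by $2K_1$, so $h(\bs S_{K_1})\le Cn\omega$. For $k\ge n+2$ we have $I(X_1;\bs S_k)=h(\bs S_k)-h(\bs S_{k-1})$, and this quantity is nonincreasing in $k$ by data processing. Hence
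$$I(\tau_1;\bs S_K)\le\frac{h(\bs S_{K_1})-h(\bs S_{n+1})}{K_1-n-1}\le C\omega.$$
Apply Lemma \ref{lem:entropy}(ii) to the output of the estimator, with $q=2n^{-A}$ and $t=A\log n$. It shows that $\tau_1$ is within $n^{-A}/K$ of an output with probability at most $C/A$. The same holds for every other source. $\square$

\section{DOA Estimation via Tiling and Table Look-up}\label{sec:fast}
We now return to co-prime arrays. After the resolution cells are reordered by the Chinese remainder theorem, a large co-prime array looks locally like a small one. The decoder of Theorem \ref{thm:core} then has to be run only on problems of constant size.

\begin{theorem}\label{thm:fast}
Fix $0<\kappa<\frac32$, $\delta>0$ and the law of the powers. There are a constant $C_2$ and a randomized algorithm with the following property. Consider a co-prime array with $M,N\ge C_2$, and $K=\lfloor\kappa MN\rfloor$ random sources as in Section \ref{sec:model}. If
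$$T\ge C_2\,MN\Big(1+\frac{\sigma^2}{MN}\Big)^2,$$
then the algorithm uses at most $C_2TMN$ operations and returns $K$ estimates. They can be labeled so that
$$|\hat\tau_k-\tau_k|\le\frac\delta{MN}\qquad\text{and}\qquad|\hat p_k-p_k|\le\delta$$
for all $k$ outside a set of expected size at most $\delta K$. Arithmetic operations and evaluations of $e(\cdot)$ have unit cost.
\end{theorem}

\noindent\textbf{Proof:} We first choose a large integer $R$, and then choose $C_2$ large in terms of $R$. Here $o(\cdot)$ refers to $R\to\infty$, and $C$ does not depend on $R$.

\smallskip
\noindent\emph{Step 1: Tiles.} Let $G=\{(x,y)\in\mathbb R^2:x-y\in\mathbb Z\}$. Each unit square of the integer lattice contains one diagonal segment of $G$, to which we give measure one. A \emph{lift} of a direction $\tau$ is a point $(x,y)\in G$ with
$$x\equiv MN\tau\pmod N,\qquad y\equiv MN\tau\pmod M.$$
By the Chinese remainder theorem, lifting is a bijection from $\TT$ onto $G\cap([0,N)\times[0,M))$. It maps each arc $[\frac i{MN},\frac{i+1}{MN})$ linearly onto one segment, so it preserves the uniform distribution. For every lift and all integers $a,b$,
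\begin{equation}\label{eq:crt}
e\big((Ma+Nb)\tau\big)=e(ax/N+by/M).
\end{equation}

Put $M_0=R$ and $N_0=R+1$. Pack $[0,N)\times[0,M)$ with $N_0\times M_0$ rectangular \emph{tiles} with integer corners, leaving a fraction at most $N_0/N+M_0/M$ uncovered. Fix a tile and move the origin to its corner. By the same bijection for the pair $(M_0,N_0)$, each point of $G$ in the tile is the lift of a \emph{local direction} $\tau^0\in\TT$.

\smallskip
\noindent\emph{Step 2: Local lags.} Let
$$\Omega=\{(f_1,f_2):|f_1+f_2|<1\}\cup\big((0,1)\times(-2,1)\big).$$
By Section \ref{sec:model}, $Ma+Nb$ is a lag whenever $(a/N,b/M)\in\Omega$. Put $\vartheta=R^{-1/2}$. To a positive lag $\lambda=M_0a+N_0b$ of the small array, with $0\le a<N_0$, attach the point $(f_1,f_2)=(a/N_0,b/M_0)$. Let $\Lambda_0$ consist of those $\lambda$ for which the closed square of half-side $\vartheta$ around this point lies in $\Omega$.

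By \eqref{eq:lags}, only $O(\vartheta R^2)$ lags are discarded, so $n_0=|\Lambda_0|=(\frac32+o(1))R^2$. Since $f_1+f_2=\lambda/(M_0N_0)$, every positive integer below $(1-2\vartheta)M_0N_0$ is kept. Thus $\Lambda_0$ is $\frac12$-regular. Let $\bs\Phi_0$, $\eta$ and $\alpha_*$ be the map and the parameters \eqref{eq:par} for $\Lambda_0$. The number $K_0=\lfloor\kappa M_0N_0-R^{3/2}\rfloor$ is at most $(1-\epsilon)n_0$, with $\epsilon=(\frac32-\kappa)/3$.

\smallskip
\noindent\emph{Step 3: Windowed measurements.} Put $m=\lceil R^{1/4}\rceil$ and $u_0=m/\vartheta$. Let $\psi(x)$ be the probability density proportional to $(\sin z/z)^{2m}$, where $z=\pi x/u_0$. Its Fourier transform is supported in $[-\vartheta,\vartheta]$. For $u\ge u_0$, its mass outside $[-u,u]$ is at most $Ce^{-m}(u_0/u)^3$. Define $w_1=1_{[-u_0,N_0+u_0]}*\psi$ and $w_2=1_{[-u_0,M_0+u_0]}*\psi$. For $\lambda\in\Lambda_0$ let
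$$q_\lambda(\tau)=\sum_{\text{lifts }(x,y)\text{ of }\tau}w_1(x)w_2(y)e(f_1x+f_2y).$$
By Poisson summation and \eqref{eq:crt}, $q_\lambda$ is a trigonometric polynomial with frequencies $Ma+Nb$, where $|a/N-f_1|\le\vartheta$ and $|b/M-f_2|\le\vartheta$. These are distinct lags of the large array, and there are at most $MN$ of them. Each coefficient $\hat q_\lambda(l)$ has modulus at most $CR^2/(MN)$, so
$$\sum_l|\hat q_\lambda(l)|^2\le CR^4/(MN).$$

The algorithm computes $\hat y_\lambda=\sum_l\hat q_\lambda(l)\hat r(l)$. Here it sets $\hat r(0)=K\E p_1$, which avoids the unknown noise power. The nonzero lags contribute $\frac1T\sum_t\bs x^*(t)\bs B\bs x(t)$, where $\bs B$ has one entry $\hat q_\lambda(l)$ for each such lag. Given the sources, this term has variance $\mr{tr}(\bs B\bs R\bs B^*\bs R)/T$, where $\bs R=\sigma^2\bs I+\sum_kp_k\bs a(\tau_k)\bs a^*(\tau_k)$. For uniform $\tau$ we have $\E[\bs a\bs a^*]=\bs I$ and, since the lags are distinct, $\E|\bs a^*\bs B\bs a|^2=\|\bs B\|_F^2$. Independence of the sources then gives
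$$\E\,\mr{tr}(\bs B\bs R\bs B^*\bs R)\le\big((PK+\sigma^2)^2+P^2K\big)\|\bs B\|_F^2.$$
The error at lag zero has variance at most $P^2K|\hat q_\lambda(0)|^2$. Altogether,
\begin{equation}\label{eq:local}
\E\Big|\hat y_\lambda-\sum_kp_kq_\lambda(\tau_k)\Big|^2\le CR^4\Big(\frac{(MN+\sigma^2)^2}{MN\,T}+\frac1{MN}\Big)\le\frac{CR^4}{C_2}.
\end{equation}

\smallskip
\noindent\emph{Step 4: The local problem.} The \emph{collar} is $[-2u_0,N_0+2u_0]\times[-2u_0,M_0+2u_0]$ with the tile removed. Its measure is $O(R^{7/4})$. In $\sum_kp_kq_\lambda(\tau_k)$, drop all lifts outside the tile and the collar, and replace $w_1w_2$ by $1$ on the tile. The lifts have intensity at most $\frac32$, so the tail bound for $\psi$ shows that the expected absolute change is at most $R^Ce^{-m}\le\eta^3$. After this change, a source in the tile contributes exactly $p\,e(\lambda\tau^0)$.

For fixed $R$, as $M,N\to\infty$, the sources in the tile and the collar converge in total variation to a Poisson process of intensity $\kappa$ with independent powers. For this process, with probability $1-o(1)$, the tile holds between $K_0$ and $K_0+3R^{3/2}$ sources and the collar holds at most $CR^{7/4}$. Condition on this event, and let $X^0$ consist of $K_0$ randomly chosen sources of the tile, with their local directions. They are i.i.d. and independent of the remaining $O(R^{7/4})$ sources.

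Let $\bs Z$ be the contribution of the remaining sources, after their powers and coordinates are rounded to multiples of $\eta^3$. This rounding changes the contribution by at most $R^C\eta^3$, and
$$H(\bs Z)\le CR^{7/4}\log(1/\eta)=o(R^2).$$
The law of $(X^0,\bs Z)$ does not depend on $M,N,T$ or $\sigma$. By \eqref{eq:local} and Markov's inequality, for $C_2$ large we can couple it with the true scene so that, with probability $1-o(1)$, the sources in the tile agree and
$$\|\hat{\bs y}-\bs\Phi_0(X^0)-\bs Z\|_2\le\eta^2/2.$$
By Theorem \ref{thm:core}, the decoder locates all but an expected $o(R^2)$ sources of the tile to within $\alpha_*$.

The decoder is the same for all tiles and all large arrays. Restrict its input to $\|\hat{\bs y}\|_\infty\le R^3$ and round the input to a grid of mesh $\eta^3$. Round its output to a grid of mesh $\alpha_*$, and approximate its output probabilities by dyadic fractions. It then becomes a fixed finite table, and the guarantee persists with $2\alpha_*$ in place of $\alpha_*$.

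\smallskip
\noindent\emph{Step 5: Assembly.} The algorithm applies the table to each tile and maps the local directions back to $\TT$. With probability $1-o(1)$, a given local direction is farther than $2\alpha_*$ from every multiple of $1/(M_0N_0)$. An estimate within $2\alpha_*$ of it then lies on the same segment of $G$, and the error in $\tau$ is at most $2\alpha_*M_0N_0/(MN)\le\delta/(MN)$.

There are at most $MN/(M_0N_0)$ tiles, so at most $K$ estimates are produced. We add arbitrary ones to reach $K$. The expected number of unmatched sources is at most $o(1)MN+K(N_0/N+M_0/M)$, which is at most $\delta K$ when $R$ and then $C_2$ are large. Forming $\hat r$ costs $O(TMN)$ operations, and forming all the $\hat y_\lambda$ costs $O((MN)^2)$. Each table look-up has constant cost. $\square$

\medskip
\noindent\textbf{Remark:}

\noindent The theorem gives a bound in the metric of \cite{TEN}. Let $s=\sum_kp_k\delta_{\tau_k}$, let $\hat s$ be its estimate with powers clipped to $[1,P]$, and let $K_h$ be the Fej\'er kernel with cut-off $f_h$. Since $\|K_h\|_{L_1}=1$ and $\|K_h'\|_{L_1}\le2\pi f_h$,
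$$\E\|K_h*(\hat s-s)\|_{L_1}\le\delta K\Big(2P+1+\frac{2\pi Pf_h}{MN}\Big).$$
Any fixed super resolution factor $f_h/(MN)$ is therefore attainable at every load below $\frac32MN$.

The order $MN$ of the number of snapshots is optimal when $M$ and $N$ are comparable and $\sigma^2=MN$. Indeed, replacing one source changes the law of the snapshots by at most $4P^2L^2T/\sigma^4$ in relative entropy. This tends to zero if $T/(MN)$ does, and Lemma \ref{lem:entropy}(ii), with $t=1$ and $q=3\delta$, then excludes the conclusion of the theorem for small $\delta$.

\section{Extension: Array Design}\label{sec:design}
Leech \cite{Leech} proved that if the differences of $L$ integers include $1,\dots,m$, then $L^2\ge(2.434-o(1))m$. A hole-free array thus has $n\le(0.411+o(1))L^2$, and Theorem \ref{thm:converse} limits it to asymptotically that many sources. Allowing holes removes this loss.

\begin{theorem}\label{thm:design}
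Fix $0<\epsilon<\frac12$, and let $L$ be sufficiently large. There is an explicit array with at most $L$ sensors and aperture at most $8L^2$ for which the conclusion of Theorem \ref{thm:all} holds for $K\le(\frac12-\epsilon)L^2$ random sources. For every array with $L$ sensors and aperture bounded by a fixed power of $L$, the conclusion of Theorem \ref{thm:converse} holds for $K\ge(\frac12+\epsilon)L^2$ random sources with powers uniform on $[1,2]$.
\end{theorem}

\noindent\textbf{Proof:} Put $u=\lceil\epsilon L/4\rceil$ and $L'=L-2u$, and choose a prime $q\in[L',2L']$. The positions $2qi+(i^2\bmod q)$, for $0\le i<L'$, have pairwise distinct positive differences \cite{ET} and lie below $8L^2$. Add the nested array $\{0,\dots,u-1\}\cup\{u,2u,\dots,u^2\}$, whose lags include $1,\dots,u^2$. Then
$$(1-\epsilon)L^2/2\le L'(L'-1)/2\le n\le L^2/2.$$
The lags are $(\epsilon^2/8)$-regular, and $(1-\epsilon)n\ge(\frac12-\epsilon)L^2$. So Theorem \ref{thm:all} applies.

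Conversely, every array has $L-1\le n\le L^2/2$. The proof of Theorem \ref{thm:converse} uses only the bound on the aperture, and not the consecutive segment. $\square$

\section{Conclusions and Future Work}\label{sec:end}
For independent, uniformly located sources, we showed that the number of distinct lags is the asymptotic limit of DOA estimation from finitely many snapshots. This holds for every array with polynomial aperture whose consecutive segment contains a fixed fraction of its lags, with the converse proved for uniformly distributed powers. The limit is $\frac32MN$ for co-prime arrays and $L^2/2$ for the best arrays with $L$ sensors. For co-prime arrays it can be approached in polynomial time with $O(MN)$ snapshots, if a small fraction of the sources may be missed.

Our constants, including the size of the table, are far too large for practical arrays, and for this reason we report no simulations. It remains open how close convex programs such as those of \cite{TEN,LVP} come to the threshold. We also do not know whether polynomially many snapshots suffice to recover every source, or whether $L^2/2$ can be approached in polynomial time. Removing the need to know the number of sources and the law of their powers is a further problem.

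\appendix

\noindent\textbf{Proof of Lemma \ref{lem:mahler}:}

The determinant is a Laurent polynomial in the variables $z_k=e(\tau_k)$. Expand it along the pairs of columns. Assigning the rows $\lambda,\lambda'$ to the $k$th pair gives a factor $\pm(\lambda-\lambda')z_k^{\lambda+\lambda'}$. The lexicographically largest monomial comes from exactly one assignment: the two largest rows go to $z_1$, the next two go to $z_2$, and so on. Its coefficient is thus a nonzero integer. By Jensen's formula, the mean of $\log|f|$ over the unit circle is at least the logarithm of the modulus of the leading coefficient of $f$. Applying this to $z_1,z_2,\dots$ in turn proves the lemma. This last step is the classical lower bound for the Mahler measure \cite{Mahler}. $\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:isolate}:}

Let $q=\lceil2/r(\ell)\rceil$ and $g(u)=q^{-1}\sum_{i=0}^{q-1}e(iu)$. For $|u|\ge r(\ell)$ we have $|g(u)|\le(2q|u|)^{-1}\le\frac14$. Take
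$$Q(u)=e(u-t)\,g(u-t)^\ell\prod_{s\in S}\frac{e(u)-e(s)}{e(t)-e(s)}.$$
Its frequencies lie between $1$ and $1+\beta n/4+|S|$. The $\ell_1$ norm of the coefficients is submultiplicative and $|e(t)-e(s)|\ge4|t-s|$, which gives the bound $W$. For $|u-t|\ge r(\ell)$, the product rule gives $|Q(u)|+|Q'(u)|\le CnW4^{-\ell}\le We^{-\ell}$. $\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:cond}:}

Put $\ell_0=\omega^{18}$, so that $\delta_0=e^{-\ell_0}$, and put $k_1=\lfloor(1-\epsilon/2)n\rfloor$. Take independent uniform directions $\tau_1,\dots,\tau_n$. Let $\bs A_i$ be the $2n\times2$ matrix with rows
$$(4D\sqrt n)^{-1}\big(e(\lambda\tau_i),\ \lambda e(\lambda\tau_i)\big),\qquad\lambda\in\Lambda\cup(-\Lambda).$$
Its norm is at most $\frac12$. For an index set $J$, let $\bs A_J$ be the concatenation of these blocks, and define
$$F(J)=-\log\det(\bs A_J^*\bs A_J+\delta_0^2\bs I),\qquad F(i\mid J)=F(J\cup\{i\})-F(J\setminus\{i\}),$$
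with $F(\emptyset)=0$. Then $F(i\mid J)=-\log\det\bs S$, where $\bs S$ is a $2\times2$ Schur complement. For $i\in J$, the form $\bs c_i^*\bs S\bs c_i$ is the minimum of $\|\bs A_J\bs c\|_2^2+\delta_0^2\|\bs c\|_2^2$ over the other blocks of $\bs c$. Hence $\delta_0^2\bs I\preceq\bs S\preceq\bs I$. It follows that $0\le F(i\mid J)\le4\ell_0$, that $F(i\mid J)$ is nondecreasing in $J$, and that
\begin{equation}\label{eq:schur}
\|\bs c_i\|_2^2\le e^{F(i\mid J)}\big(\|\bs A_J\bs c\|_2^2+\delta_0^2\|\bs c\|_2^2\big),\qquad i\in J.
\end{equation}

\smallskip
\noindent\emph{Step 1: A bound for every union of arcs.} Lemma \ref{lem:mahler} gives $\E F([n])\le Cn\omega$. This expectation is the sum of the nonnegative, nondecreasing terms $\E F(i\mid[i])$. Therefore $\E F(i\mid[k_1])\le C\omega$ for each $i\le k_1$. A common rotation of the directions leaves $F$ unchanged, so the same bound holds conditionally on $\tau_i$. For a set $B\subset\TT$ of measure $|B|$, let $J_B=\{i\le k_1:\tau_i\in B\}$. Then
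$$\E F(J_B)\le\E\sum_{i\in J_B}F(i\mid[k_1])\le C\omega n|B|.$$

Reveal the directions one at a time. We have $F(J_B)=F(J_B\setminus\{i\})+1_B(\tau_i)F(i\mid J_B)$, and the first term does not depend on $\tau_i$. So the $i$th martingale difference is the centered version of a variable with values in $[0,4\ell_01_B(\tau_i)]$. For $0\le t\le1/(4\ell_0)$, its conditional moment generating function is at most $\exp(16t^2\ell_0^2|B|)$. Taking $t=\omega^{-8}/(32\ell_0)$ gives
$$\mr{Pr}\big(F(J_B)>\E F(J_B)+\omega^{10}n|B|\big)\le\exp(-\omega^{-16}n|B|/64).$$

Divide $\TT$ into equal arcs of length between $r(\ell_0)$ and $2r(\ell_0)$. A union $B$ of $s$ arcs has $s\ell_0\le n|B|\le Cs\ell_0$, and there are at most $n^s$ such unions. Thus, with probability at least $1-n^{-9}$,
\begin{equation}\label{eq:arcs}
F(J_B)\le C\omega^{28}s\qquad\text{for every $s$ and every union $B$ of $s$ arcs.}
\end{equation}
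With probability at least $1-n^{-8}$, the directions are also $n^{-10}$ apart. Fix directions with both properties.

\smallskip
\noindent\emph{Step 2: Random thinning.} Let $J_0=[k_1]$. Obtain $J_{v+1}$ from $J_v$ by deleting each index independently with probability $\omega^{-2}$. Call $\bs c$ \emph{nearly null} if $\max_i\|\bs c_i\|_2=1$ and $\|\bs A_{J_0}\bs c\|_2\le\delta_0$. We construct sets $U_v\subset J_v$ such that every nearly null vector supported on $J_v$ satisfies
\begin{equation}\label{eq:induct}
\|\bs c_i\|_2\le t_v:=\delta_0\exp(C_3v\omega^{16})\qquad\text{for all }i\notin U_v,
\end{equation}
where $C_3$ is a sufficiently large constant. We start with $U_0=J_0$.

Given $U_v$, let $B$ be the union of those arcs which, together with their two neighbors, contain more than $\omega^{15}$ directions indexed by $U_v$. It consists of at most $3|U_v|\omega^{-15}$ arcs. Let $\bs c$ be nearly null and supported on $J_v$, and suppose that $\tau_i\notin B$. Apply Lemma \ref{lem:isolate} with $\ell_0$ and $t=\tau_i$, placing a double zero at every other direction of $U_v$ within $r(\ell_0)$ of $\tau_i$. Then $\log W\le20\omega^{16}$. Pairing $\bs A_{J_0}\bs c$ with the coefficients of $Q$ gives
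$$\Big|\sum_l\Big(c_{l,1}Q(\tau_l)+c_{l,2}\frac{Q'(\tau_l)}{\mr j2\pi}\Big)\Big|\le n^CW\delta_0.$$
Consider a term with $l\ne i$. If $l\notin U_v$, it is at most $n^CWt_v$ by \eqref{eq:induct}. If $l\in U_v$, it either vanishes or is at most $CW\delta_0$. So the term $l=i$ is at most $n^CWt_v$. The same argument applies to $(e(u-\tau_i)-1)Q(u)$, for which the term $l=i$ equals $c_{i,2}$. Combining the two bounds,
\begin{equation}\label{eq:outside}
\|\bs c_i\|_2\le n^CW^2t_v\le\exp(C\omega^{16})t_v\qquad\text{whenever }\tau_i\notin B.
\end{equation}

Now put $J^+=J_v\cap J_B$ and $J^-=J_{v+1}\cap J_B$, and define
$$U_{v+1}=\{i\in J^-:F(i\mid J^-)>\omega^{16}\}.$$
If $\bs c$ is nearly null and supported on $J_{v+1}$, then \eqref{eq:outside} shows that its restriction to $J^-$ satisfies $\|\bs A_{J^-}\bs c_{J^-}\|_2\le\exp(C\omega^{16})t_v$. Applying \eqref{eq:schur} to this restriction, and using \eqref{eq:outside} outside $B$, proves \eqref{eq:induct} for $v+1$.

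To bound $|U_{v+1}|$, give the indices of $J^+$ independent uniform labels in $[0,1]$, and let $J^-$ be those with labels at most $1-\omega^{-2}$. Adding the indices in the order of their labels gives $F(J^+)\ge\sum_{i\in J^+\setminus J^-}F(i\mid J^-)$. The value $F(i\mid J^-)$ does not depend on the label of $i$. Hence $\sum_{i\in J^+}\E F(i\mid J^-)\le\omega^2F(J^+)$. By \eqref{eq:arcs}, conditionally on the earlier rounds,
$$\E|U_{v+1}|\le\omega^{-16}\cdot\omega^2\cdot C\omega^{28}\cdot3|U_v|\omega^{-15}\le\tfrac12|U_v|.$$

\smallskip
\noindent\emph{Step 3: Conclusion.} For $v=15\omega$, the set $U_v$ is empty with probability at least $1-n^{-9}$, and $t_v<1$. In that case no nearly null vector is supported on $J_v$, so $\bs A_{J_v}$ has least singular value at least $\delta_0/\sqrt n$. The set $J_v$ is independent of the directions. Each index survives with probability $1-O(1/\omega)$, so $|J_v|\ge k$ except with exponentially small probability. Its first $k$ indices then give an i.i.d. sample.

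Finally, for a real tangent vector $(\dot p_i,\dot\tau_i)_i$, put $\bs c_i=(\dot p_i,\mr j2\pi p_i\dot\tau_i)$. The rows $\lambda$ and $-\lambda$ of $\bs A_{J_v}\bs c$ are conjugate. The image of the tangent vector under $d\bs\Phi$ therefore has norm $4D\sqrt{n/2}\,\|\bs A_{J_v}\bs c\|_2\ge\delta_0\|\bs c\|_2$. Since $p_i\ge1$, this gives the required bound. The failure probabilities add up to less than $n^{-7}$. $\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:count}:}

We may assume $s\ge1$. Order the cells of each set $A$ and take their product. This gives disjoint cubes of volume $\bar\alpha^{2s}$ in the space of configurations of $s$ sources. Throughout these cubes, $\|\bs\Phi-\bs y\|_\infty\le n^C\bar\alpha$, and $d\bs\Phi$ has least singular value at least $\delta_0-n^C\bar\alpha\ge\delta_0/2$. By the Cauchy--Binet formula, at each point there is a set $\mathcal I$ of $2s$ real coordinates of $\bs\Phi$ with
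$$|\det d\bs\Phi_{\mathcal I}|\ge(\delta_0/2)^{2s}(2n)^{-s}.$$

Fix $\mathcal I$, and use the variables $p_i,\cos2\pi\tau_i,\sin2\pi\tau_i$. Prescribing the value of $\bs\Phi_{\mathcal I}$ gives $2s$ polynomial equations of degree at most $D+1$, in addition to $s$ quadratic constraints. By B\'ezout's theorem, at most $2^s(D+1)^{2s}$ solutions have nonzero Jacobian. By the area formula, the points of the cubes at which this $\mathcal I$ works have volume at most
$$2^s(D+1)^{2s}(2n^C\bar\alpha)^{2s}(2/\delta_0)^{2s}(2n)^s.$$
There are at most $(2n)^{2s}$ sets $\mathcal I$. Summing over them and dividing by $\bar\alpha^{2s}$ bounds the number of cubes by $(n^C/\delta_0)^{2s}\le\exp(C\omega^{18}s)$. $\square$

\end{document}
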